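\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}_i^d(T)}

\begin{document}

\title{Optimal Online Distributed Zeroth-Order Optimization With Adverse Noises That Have No Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns online distributed zeroth-order optimization over a time-varying digraph when the measured difference quotients carry adverse noises. For non-zero-mean noises with bounded second moments, the main theorem of Qin and Lu gives a high probability dynamic regret bound of order at least $T^{5/6}$. We prove the bound $\mathcal{O}(\sqrt{T(1+\Xi_T+\ln(1/\delta))})$, where $\Xi_T$ is the unknown path length of the minimizers and $\delta$ is the failure probability, and we assume no moment of any order. The noises may be asymmetric, non-stationary, and dependent across agents and time. They only have to be independent of the current perturbations, and to be all at most $\sigma$ in magnitude with conditional probability at least $q>0$. The key step is to multiply the clipped measurements of the whole network by one parity bit, which makes clipping shrink every partial derivative of every agent by the same factor. A lower bound shows that the rate is optimal in $T$, $\Xi_T$, $\delta$ and $q$. For large noise and long horizons it is also optimal in $\sigma$, the dimension $m$ and the number $n$ of agents. Finally, we show that $1/(nm)$ is the exact threshold for the probability with which each measurement may be arbitrarily corrupted.
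\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} distributed optimization asks a network of agents to follow the minimizer of a changing sum of local functions. Performance is measured by the dynamic regret, which compares each decision with the minimizer of the same round. A single learner with exact gradients can guarantee dynamic regret $\mathcal{O}(\sqrt{T(1+\Xi_T)})$ without knowing the path length $\Xi_T$ of the minimizers \cite{Ader}, \cite{GK}.

In zeroth-order problems, the gradients are estimated from randomly perturbed function values. Randomization also cancels noises with non-zero means, provided that they are independent of the perturbations \cite{PT}, \cite{Gra}. This principle underlies the distributed method of \cite{APT} and the recent minimax results of \cite{Log}, both of which assume bounded second moments. Qin and Lu \cite{QL} apply it to online problems over time-varying digraphs, with a kernel estimator and clipping levels $\alpha_t$. The high probability bound in their Theorem~1 contains the sum $\sum_{t\le T}(\alpha_t^2/\sqrt{T}+1/\alpha_t)$, which is at least $T^{5/6}$ for every choice of $\alpha_t$.\footnote{Corollary 1 of \cite{QL}, where $\alpha_t$ grows like $t^a$ with $a>0$, displays $T^{1/2+a}$ and $T^{1-a+2c}$ where substitution into the theorem gives $T^{1/2+2a}$ and $T^{1-a}$. Even the displayed bound is of order at least $T^a\sqrt{T(1+\Xi_T)}$, and reaching this order requires a step size tuned to $\Xi_T$.}

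Weaker moment conditions usually lead to slower rates. For unbiased gradients with $p$-th moments, $1<p\le2$, the distributed clipped method of \cite{YLW} has a high probability bound of order $T^{(p+1)/(2p)}(1+\Xi_T+\ln(1/\delta))$. The centralized minimax expected regret in that model has order $T^{1/p}(1+\Xi_T)^{1-1/p}$ \cite{Agg}, which becomes linear as $p\to1$. Heavier tails can be handled under additional structure. Median clipping is used in \cite{Kor} for zeroth-order optimization with symmetric noise densities. Error feedback is used in \cite{YJK} for fixed strongly convex local functions and symmetric integrable noises. Noises that are merely small with some probability are treated in linear regression in \cite{PF}, \cite{DNS}. They are treated in offline first-order optimization in \cite{DKPT}, where in general only a list of candidate solutions can be returned.

These methods do not cover changing local functions together with changing noise laws. The obstacle is that clipping shrinks different gradients by different factors, so that their sum need not be a descent direction; see \cite{GBO} for this effect in zeroth-order estimates. In our setting the factors depend on unknown noise laws that may change in every round.

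In this paper we make the factors equal without estimating them. The contributions are as follows.
\begin{enumerate}
\item We construct a bounded estimator from the same $m$ difference quotients per agent and round as in \cite{QL}. Up to the finite-difference error, its mean is the local gradient times a positive scalar that is common to the whole network (Lemma~\ref{le:mean}). To our knowledge, this parity correction is new.
\item We prove the high probability bound $\mathcal{O}(\sqrt{T(1+\Xi_T+\ln(1/\delta))})$ without moment conditions and without logarithmic factors in $T$ (Theorem~\ref{th:up}). The algorithm does not use $T$, $\Xi_T$, $\delta$ or $q$.
\item We prove a matching lower bound, valid even for centralized algorithms (Theorem~\ref{th:low}). We also determine the corruption probability beyond which sublinear regret is impossible (Theorem~\ref{th:break}).
\end{enumerate}

\emph{\textbf{Notations.}} The Euclidean norm is $\|\cdot\|$, the projection onto $\Omega$ is $\Pi_\Omega$, and $[x]_l$ is the $l$-th entry of $x$. We write $e_l$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $1\{\cdot\}$ for an indicator, and $\partial_l$ for a partial derivative.

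\section{Problem formulation}

\subsection{Graph theory}

The agents $\mathcal V=\{1,\dots,n\}$ communicate once per round over a digraph with edge set $\mathcal E(t)$ and weight matrix $A(t)=(a_{ij}(t))$. For some $a_0\in(0,1)$, we have $a_{ij}(t)\ge a_0$ if $j=i$ or $(j,i)\in\mathcal E(t)$, and $a_{ij}(t)=0$ otherwise. Put $A(t,s)=A(t)\cdots A(s)$.

\begin{assumption}\label{as:graph}
Every $A(t)$ is doubly stochastic. There is an integer $U\geq1$ such that the edges $\bigcup_{t=kU}^{(k+1)U-1}\mathcal E(t)$ form a strongly connected graph for each $k\ge0$.
\end{assumption}

\begin{lemma}[\cite{NOOT}]\label{le:mix}
Under Assumption~\ref{as:graph}, for all $i,j\in\mathcal V$ and $t\ge s$,
\[
\Big|[A(t,s)]_{ij}-\frac1n\Big|\le\Big(1-\frac{a_0}{4n^2}\Big)^{(t-s+1)/U-2}.
\]
\end{lemma}

\subsection{Distributed optimization}

In round $t$, agent $i$ chooses $x_i(t)\in\Omega\subset\R^m$. The global objective is $f^t=\frac1n\sum_if_i^t$, and $x^*(t)$ is any of its minimizers over $\Omega$. The dynamic regret and the path length are
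\[
\Reg=\sum_{t=1}^T\big(f^t(x_i(t))-f^t(x^*(t))\big),\qquad
\Xi_T=\sum_{t=1}^T\|x^*(t+1)-x^*(t)\|.
\]
The measurements are those of \cite{QL}. For each coordinate $l$, agent $i$ chooses $r_{i,l}(t)\in[-1,1]$ and observes
\begin{equation}\label{eq:oracle}
g_{i,l}(t)=\frac{f_i^t(x_i(t)+\gamma_tr_{i,l}(t)e_l)-f_i^t(x_i(t)-\gamma_tr_{i,l}(t)e_l)}{2\gamma_t}+\xi_{i,l}(t).
\end{equation}
Here $\gamma_t>0$ is a non-increasing design parameter and $\xi(t)=(\xi_{i,l}(t))\in\R^{nm}$ is the adverse noise. Unlike \cite{QL}, we draw a separate perturbation for each coordinate.

\begin{assumption}\label{as:convex}
The set $\Omega$ is convex and compact, with diameter at most $B$. Each $f_i^t$ is convex and differentiable on $\R^m$, and $\|\nabla f_i^t\|\le G$ on $\Omega$.
\end{assumption}

\begin{assumption}\label{as:smooth}
$\|\nabla f_i^t(y)-\nabla f_i^t(x)\|\le L_0\|y-x\|$ whenever $x\in\Omega$ and $\|y-x\|\le\gamma_1$.
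\end{assumption}

Let $\F_t$ be the $\sigma$-field of everything that precedes the perturbations and noises of round $t$. The functions $f_i^t$ and the points $x_i(t)$, $x^*(t)$ are $\F_t$-measurable, so the objectives may react to the past. Let $\Hc_t$ be generated by $\F_t$ and $\xi(t)$.

\begin{assumption}\label{as:noise}
1) The random numbers that the agents draw in round $t$ are jointly independent of $\Hc_t$. 2) There are $\sigma\ge0$ and $q\in(0,1]$ such that, for every $t$,
\[
\Pb\Big[\max_{i,l}|\xi_{i,l}(t)|\le\sigma\,\Big|\,\F_t\Big]\ge q.
\]
\end{assumption}

\begin{remark}\label{re:model}
Assumption~\ref{as:smooth} is also used in \cite[Lemma 3]{QL}; we need no higher-order smoothness. Part 1) of Assumption~\ref{as:noise} states the independence of noises and perturbations for the network as a whole. The proofs in \cite{QL} use the moment condition in the conditional form
\begin{equation}\label{eq:second}
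\E[\xi_{i,l}(t)^2\mid\F_t]\le\sigma_2^2.
\end{equation}
By Markov's inequality, (\ref{eq:second}) implies part 2) with $\sigma=\sigma_2\sqrt{2nm}$ and $q=1/2$. More generally, suppose that
\begin{equation}\label{eq:marg}
\Pb\big[|\xi_{i,l}(t)|>\sigma\mid\F_t\big]\le\eta\quad\text{for all }i,l,t.
\end{equation}
If $\eta<1/(nm)$, then part 2) holds with $q=1-nm\eta$. If the entries of $\xi(t)$ are conditionally independent, it holds with $q=(1-\eta)^{nm}$ for every $\eta<1$.
\end{remark}

\subsection{Algorithm design}

\emph{The estimator.} Fix a clipping level $\alpha>0$ and an integer $Q\ge1$. Define
\[
\psi(y)=\int_0^y\min\{1,\alpha^2/u^2\}\,du,\qquad K(r)=2r\cdot1\{|r|=1\},\qquad\Delta=4\alpha/Q.
\]
The function $\psi$ is continuously differentiable, with $0<\psi'\le1$ and $|\psi(y)|\le\min\{|y|,2\alpha\}$. The following steps use independent random numbers for each $(i,l,t)$.
\begin{itemize}
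\item[(E1)] Let $r_{i,l}(t)$ equal $1$ with probability $\frac14$, equal $-1$ with probability $\frac14$, and otherwise be uniform on $(-1,1)$. Observe (\ref{eq:oracle}).
\item[(E2)] Round $K(r_{i,l}(t))\psi(g_{i,l}(t))$ randomly and without bias to an adjacent point of $\Delta\mathbb Z$, leaving points of $\Delta\mathbb Z$ unchanged. Call the result $d_{i,l}(t)\in[-4\alpha,4\alpha]$.
\item[(E3)] If $|r_{i,l}(t)|=1$, set $b_{i,l}(t)=0$. Otherwise let $b_{i,l}(t)\in\{0,1\}$ equal $1$ with probability $1-\psi'(g_{i,l}(t))$.
\end{itemize}
Thus an endpoint perturbation measures a derivative, and an interior perturbation tests whether clipping is active. With $d_i(t)=(d_{i,l}(t))_{l\le m}$, put
\begin{equation}\label{eq:est}
s(t)=(-1)^{\sum_{i,l}b_{i,l}(t)},\qquad v(t)=\frac1n\sum_{i=1}^ns(t)d_i(t).
\end{equation}
The gradient estimator of agent $i$ is $s(t)d_i(t)$.

\emph{The summation rule.} Choose an integer $\tau\ge1$ such that
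\begin{equation}\label{eq:tau}
\Big|[A(t+\tau-1,t)]_{ij}-\frac1n\Big|<\frac1{2n^2Q\tau}\quad\text{for all }i,j,t.
\end{equation}
By Lemma~\ref{le:mix}, some $\tau=\mathcal O(n^2Ua_0^{-1}\ln(2nUQ/a_0))$ suffices. To \emph{sum} integers $y_1,\dots,y_n$, the agents apply $y_i\leftarrow\sum_ja_{ij}(t)y_j$ in $\tau$ consecutive rounds, and then round $ny_i$ to the nearest integer. Vectors are summed entrywise.

\emph{The update rule.} Fix $x_0\in\Omega$ and put $M=4\alpha\tau\sqrt m$. A routine $\mathcal L$ outputs $y_k\in\Omega$ after receiving inputs $v_1,\dots,v_{k-1}$. With $S_k=(M^2+\sum_{h<k}\|v_h\|^2)^{1/2}$ and $z_{j,1}=x_0$ for $j=0,1,2,\dots$, it uses
\begin{align}
y_k&=\sum_{j\ge0}p_{j,k}z_{j,k},\qquad
p_{j,k}\propto2^{-j-1}\exp\Big(-\frac1{BS_k}\sum_{h<k}\langle v_h,z_{j,h}\rangle\Big),\label{eq:weights}\\
z_{j,k+1}&=\Pi_\Omega\Big(z_{j,k}-1\{k\ge4^j\}\frac{2^jB}{S_k}v_k\Big),\label{eq:experts}
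\end{align}
where the weights $p_{j,k}$ sum to one. All points with $4^j\ge k$ are still at $x_0$ and can be merged. Hence step $k$ needs $\mathcal O(1+\ln k)$ projections.

\medskip
\noindent\rule{\linewidth}{1pt}\\
\emph{Algorithm 1: online distributed zeroth-order descent with parity correction}\\[-1.2ex]
\rule{\linewidth}{0.5pt}

\noindent\textbf{Initialization:} Each agent creates three copies $\mathcal L_0,\mathcal L_1,\mathcal L_2$ of $\mathcal L$, with the common point $x_0$.

\noindent\textbf{Iteration:} In the block $I_k=\{(k-1)\tau+1,\dots,k\tau\}$, $k=1,2,\dots$, agent $i$ does the following. The last three steps run concurrently.
\begin{itemize}
\item If $k\ge4$, give $V_{k-3}$ to $\mathcal L_{k\bmod3}$ as its next input.
\item For each $t\in I_k$, let $x_i(t)$ be the current output of $\mathcal L_{k\bmod3}$, and perform (E1)--(E3).
\item If $k\ge2$, sum over the network the $\tau$ bits $\big(\sum_lb_{i,l}(t)\big)\bmod2$, $t\in I_{k-1}$. The parities of the sums give $s(t)$ for $t\in I_{k-1}$.
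\item If $k\ge3$, sum over the network the integer vectors $\Delta^{-1}\sum_{t\in I_{k-2}}s(t)d_i(t)$. Multiply the result by $\Delta/n$ to obtain $V_{k-2}$.
\end{itemize}
\noindent\rule{\linewidth}{1pt}

\begin{remark}
The combination of a kernel with clipping follows \cite{QL}. Relating boundary values to an interior average of derivatives is the device of \cite{FKM}. The routine $\mathcal L$ is a variant of the methods of \cite{Ader}, \cite{GK}. Mixing the data of one block during later blocks is used in \cite{Wan}, and interleaving copies to absorb a delay is due to \cite{WO}. The new ingredients are the test (E3) and the sign $s(t)$. Compared with \cite{QL}, the agents need to know $n$, $B$, $\tau$ and $x_0$, and a message has $m+\tau$ entries instead of $m$. They need neither identifiers nor shared randomness.
\end{remark}

\section{Main results}

We first state the results and then prove them. Write
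\[
\Lambda_T=1+\frac{\Xi_T}B,\quad L_\delta=\ln\frac3\delta,\quad G_1=G+\sqrt mL_0\gamma_1,\quad
q_\alpha=q\min\Big\{1,\frac\alpha{\sigma+G_1}\Big\}^{2nm}.
\]
Let $\nu$ be any constant with $\E[d_{i,l}(t)^2\mid\F_t]\le\nu^2$ for all $i,l,t$. The choice $\nu=4\alpha$ is always valid.

\begin{theorem}\label{th:up}
Let Assumptions \ref{as:graph}--\ref{as:noise} hold, and let $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $i\in\mathcal V$,
\begin{equation}\label{eq:main}
\begin{aligned}
\Reg\le\frac B{q_\alpha}\bigg[&21\sqrt{T\Lambda_T\Big(\frac{m\nu^2}n+\tau G_1^2\Big)}+\sqrt{2TL_\delta\Big(\frac{\nu^2}n+G_1^2\Big)}\\
&+34\alpha\tau\sqrt m\,(\Lambda_T+L_\delta)+\sqrt mL_0\sum_{t=1}^T\gamma_t\bigg].
\end{aligned}
\end{equation}
\end{theorem}

\begin{corollary}\label{co}
Let Assumptions \ref{as:graph}--\ref{as:noise} hold and take $\gamma_t=\gamma_1/\sqrt t$. Each bound below holds with probability at least $1-\delta$.
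\begin{enumerate}
\item For any fixed $\alpha$ and $Q$,
\[
\Reg\le\mathcal O\Big(\frac1q\sqrt{T\big(1+\Xi_T+\ln\tfrac1\delta\big)}\Big),
\]
where the constant does not depend on $T$, $\Xi_T$, $\delta$ or $q$.
\item Take $\alpha=\sigma+G_1$ and $Q=1$, and suppose that $\sigma\ge G_1\sqrt{n\tau}$. There is an absolute constant $C$ such that, whenever $T\ge nm\tau^2(\Lambda_T+L_\delta)$,
\begin{equation}\label{eq:sharp}
\Reg\le C\,\frac{B\sigma}q\sqrt{\frac Tn\,(m\Lambda_T+L_\delta)}.
\end{equation}
\item Under (\ref{eq:second}), take $\alpha=\sigma_2\sqrt{2nm}+G_1$ and $Q\ge4\alpha/G_1$. Then (\ref{eq:main}) holds with $q_\alpha=1/2$ and $\nu^2=2\sigma_2^2+3G_1^2$.
\end{enumerate}
\end{corollary}

By part 1), a single choice of parameters gives sublinear regret whenever $\Xi_T=o(T)$. In \cite{QL} this requires $\Xi_T=o(T^{1+b})$, where $b<0$ is the step-size exponent. Part 1) uses no information about the noises. Its constant is exponential in $nm$ if $\alpha$ is chosen too small, and this loss disappears once $\alpha\ge\sigma+G_1$.

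For the lower bounds, call an algorithm \emph{admissible} if it chooses $x_i(t)\in\Omega$, $\gamma_t>0$ and $r_{i,l}(t)\in[-1,1]$ from a random seed and the measurements (\ref{eq:oracle}) of all agents in earlier rounds. This class includes centralized algorithms that know all the parameters. Put $N=nm$ and $\rho=B/(2\sqrt m)$.

\begin{theorem}\label{th:low}
Let $\Omega=[-\rho,\rho]^m$, $G,\sigma>0$ and $q\in(0,1]$. There is $T_0=T_0(n,m,G,\sigma,q)$ with the following property. Let $\Lambda\ge1$ be an integer, $0<\delta\le1/64$ and $T\ge T_0(\Lambda+\ln\frac1\delta)$. For every admissible algorithm and agent $i$, there are deterministic linear objectives, minimizers with $\Lambda_T\le\Lambda$, and noises independent across rounds, such that Assumptions \ref{as:convex}--\ref{as:noise} hold and
\[
\Pb\bigg[\Reg\ge\frac{B\sigma}{800\,q}\sqrt{\frac Tn\Big(m\Lambda+\ln\frac1\delta\Big)}\bigg]>\delta.
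\]
\end{theorem}

Thus part 1) of Corollary~\ref{co} has the optimal order, and for long horizons (\ref{eq:sharp}) is optimal up to an absolute constant. The case $q=1$ shows that the order in $T$, $\Xi_T$ and $\delta$ cannot be improved even for bounded noises. We do not claim that the network term $\tau G_1^2$ in (\ref{eq:main}) is optimal.

Assumption~\ref{as:noise} asks that all noises be small at the same time. The next theorem shows that a condition on each noise separately is not enough beyond the range given in Remark~\ref{re:model}.

\begin{theorem}\label{th:break}
Let $N\ge2$, $\eta>1/N$, $\kappa=\min\{1,N-1/\eta\}$ and $\Omega=\{z\mathbf 1:|z|\le\rho\}$. For every $T$, admissible algorithm and agent $i$, there are deterministic linear objectives satisfying Assumption~\ref{as:convex}, minimizers with $\Xi_T=0$, and noises independent across rounds and of the seed, such that (\ref{eq:marg}) holds with $\sigma=0$ and
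\[
\E[\Reg]\ge\frac{\kappa GB}{8N^2}\,T.
\]
\end{theorem}

Under (\ref{eq:marg}) with $\Xi_T=0$, the worst-case regret is therefore $\mathcal O(\sqrt T)$ if $\eta<1/(nm)$ and linear if $\eta>1/(nm)$.

The proof of Theorem~\ref{th:up} rests on five lemmas. The first computes the mean of the estimator. Its error bound does not involve $\alpha$ or the noises.

\begin{lemma}\label{le:mean}
Under Assumptions \ref{as:convex}--\ref{as:noise}, there is an $\F_t$-measurable scalar $w_t\in[q_\alpha,1]$ such that, for all $i\in\mathcal V$,
\begin{equation}\label{eq:mean}
\big\|\E[s(t)d_i(t)\mid\F_t]-w_t\nabla f_i^t(x_i(t))\big\|\le\sqrt mL_0\gamma_t.
\end{equation}
Moreover, $\|\E[d_i(t)\mid\Hc_t]\|\le G_1$.
\end{lemma}

\begin{IEEEproof}
We omit the argument $t$ and write $a=(i,l)$. Let $h_a(r)$ be the quotient in (\ref{eq:oracle}) at the perturbation $r$, so that $g_a=h_a(r_a)+\xi_a$. The function $h_a$ is odd and continuously differentiable, and
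\[
h_a'(r)=\tfrac12\big[\partial_lf_i^t(x_i+\gamma_tre_l)+\partial_lf_i^t(x_i-\gamma_tre_l)\big].
\]
Hence $|h_a'(r)-\partial_lf_i^t(x_i)|\le L_0\gamma_t$ and $|h_a(r)|\le G_1$ on $[-1,1]$. Define the $\Hc_t$-measurable numbers
\[
\omega_a=\frac12\int_{-1}^1\psi'(h_a(r)+\xi_a)\,dr\in(0,1],\qquad
\mu_a=\frac1{2\omega_a}\int_{-1}^1\psi'(h_a(r)+\xi_a)h_a'(r)\,dr.
\]
Since $\mu_a$ is a weighted average of $h_a'$, the vector $\mu_i=(\mu_{i,l})_l$ satisfies
\begin{equation}\label{eq:mu}
\|\mu_i-\nabla f_i^t(x_i)\|\le\sqrt mL_0\gamma_t,\qquad\|\mu_i\|\le G_1.
\end{equation}
By (E1), (E2) and the fundamental theorem of calculus,
\begin{equation}\label{eq:d}
\E[d_a\mid\Hc_t]=\tfrac12\big[\psi(h_a(1)+\xi_a)-\psi(h_a(-1)+\xi_a)\big]=\omega_a\mu_a.
\end{equation}
Together with (\ref{eq:mu}), this proves the last claim of the lemma. By (E1) and (E3), $\Pb[b_a=1\mid\Hc_t]=(1-\omega_a)/2$, and therefore
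\begin{equation}\label{eq:b}
\E[(-1)^{b_a}\mid\Hc_t]=\omega_a.
\end{equation}
If $d_a\ne0$, then $|r_a|=1$ and $b_a=0$. Thus $sd_a=d_a\prod_{a'\ne a}(-1)^{b_{a'}}$. Given $\Hc_t$, the pairs $(d_a,b_a)$ are independent over $a$. Equations (\ref{eq:d}) and (\ref{eq:b}) now give
\[
\E[sd_a\mid\Hc_t]=\omega_a\mu_a\prod_{a'\ne a}\omega_{a'}=W\mu_a,\qquad W=\prod_{a'}\omega_{a'}\in(0,1].
\]
The factor $W$ does not depend on $a$. With $w_t=\E[W\mid\F_t]$, inequality (\ref{eq:mean}) follows from (\ref{eq:mu}). On the event $\max_a|\xi_a|\le\sigma$, we have $|h_a(r)+\xi_a|\le\sigma+G_1$, so every $\omega_a$ is at least $\min\{1,\alpha/(\sigma+G_1)\}^2$. Hence $w_t\ge q_\alpha$.
\end{IEEEproof}

Next we bound the second moments. Put $\bar v(t)=\E[v(t)\mid\F_t]$.

\begin{lemma}\label{le:var}
Under Assumptions \ref{as:convex}--\ref{as:noise}, $\|v(t)\|\le4\alpha\sqrt m$ and $\|\bar v(t)\|\le G_1$. For every $\F_t$-measurable vector $u$,
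\[
\E[\langle v(t),u\rangle^2\mid\F_t]\le\Big(\frac{\nu^2}n+G_1^2\Big)\|u\|^2,\qquad
\E[\|v(t)\|^2\mid\F_t]\le\frac{m\nu^2}n+G_1^2.
\]
\end{lemma}

\begin{IEEEproof}
The first two bounds follow from $|d_{i,l}|\le4\alpha$ and (\ref{eq:mean}). Squaring removes the sign $s(t)$, so in the other two we may replace $v(t)$ by $\frac1n\sum_id_i$. Given $\Hc_t$, the $d_{i,l}$ are independent, and the mean of $\frac1n\sum_id_i$ has norm at most $G_1$. Consequently,
\[
\E[\langle v(t),u\rangle^2\mid\Hc_t]\le G_1^2\|u\|^2+\frac1{n^2}\sum_{i,l}[u]_l^2\,\E[d_{i,l}^2\mid\Hc_t],\qquad
\E[\|v(t)\|^2\mid\Hc_t]\le G_1^2+\frac1{n^2}\sum_{i,l}\E[d_{i,l}^2\mid\Hc_t].
\]
Taking expectations given $\F_t$ completes the proof.
\end{IEEEproof}

The following lemma contains the two high probability estimates. For a fixed horizon $T$, put
\[
I_k'=I_k\cap\{1,\dots,T\},\qquad V_k'=\sum_{t\in I_k'}v(t),\qquad\Sigma^2=\frac{m\nu^2}n+\tau G_1^2.
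\]
Sums over $k$ run over the non-empty blocks $I_k'$.

\begin{lemma}\label{le:conc}
Let Assumptions \ref{as:convex}--\ref{as:noise} hold, and let $u(t)$ be $\F_t$-measurable with $\|u(t)\|\le B$. With probability at least $1-\delta$,
\begin{align}
\sum_{t=1}^T\langle\bar v(t)-v(t),u(t)\rangle&\le B\sqrt{2TL_\delta\Big(\frac{\nu^2}n+G_1^2\Big)}+6\alpha\sqrt mBL_\delta,\label{eq:mart}\\
\sum_k\|V_k'\|^2&\le8T\Sigma^2+M^2L_\delta.\label{eq:energy}
\end{align}
\end{lemma}

\begin{IEEEproof}
We use Freedman's inequality \cite{Fre} in the following form. If martingale differences are bounded by $c$ and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2VL}+\frac23cL$ with probability at most $e^{-L}$. By Lemma~\ref{le:var}, it applies with $c=8\alpha\sqrt mB$ and $V=TB^2(\nu^2/n+G_1^2)$. So (\ref{eq:mart}) fails with probability at most $\delta/3$.

Let $\E_k$ denote expectation given $\F_{(k-1)\tau+1}$. Split $V_k'$ into the sum of the vectors $v(t)-\bar v(t)$ and the sum of the vectors $\bar v(t)$. Orthogonality of martingale differences and Lemma~\ref{le:var} give
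\[
\E_k\|V_k'\|^2\le2|I_k'|\Big(\frac{m\nu^2}n+G_1^2\Big)+2|I_k'|^2G_1^2\le4|I_k'|\Sigma^2.
\]
The variable $Z_k=\|V_k'\|^2/M^2$ lies in $[0,1]$, where $e^z\le1+2z$. Hence $\E_ke^{Z_k}\le\exp(8|I_k'|\Sigma^2/M^2)$, and so $\E\exp(\sum_kZ_k)\le\exp(8T\Sigma^2/M^2)$. By Markov's inequality, (\ref{eq:energy}) fails with probability at most $\delta/3$.
\end{IEEEproof}

Because the agents sum integers, there is no consensus error.

\begin{lemma}\label{le:cons}
Under Assumption~\ref{as:graph}, every agent computes $s(t)$ and $V_k=\sum_{t\in I_k}v(t)$ exactly. In particular, all agents play the same point $X_k$ throughout $I_k$.
\end{lemma}

\begin{IEEEproof}
Every integer $y_j$ submitted to the summation rule satisfies $|y_j|\le Q\tau$. By (\ref{eq:tau}),
\[
\Big|n\sum_j[A(t+\tau-1,t)]_{ij}y_j-\sum_jy_j\Big|<n^2\cdot\frac{Q\tau}{2n^2Q\tau}=\frac12,
\]
so rounding returns the exact sum. The copies of $\mathcal L$ at different agents thus start at the same point and receive the same inputs.
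\end{IEEEproof}

The last lemma is deterministic. A bound of this form is known from \cite{GK}, and we include a proof for our variant.

\begin{lemma}\label{le:learn}
Suppose that $\|v_k\|\le M$ for all $k$. Let $u_1,\dots,u_J\in\Omega$ and $\Lambda\ge1+B^{-1}\sum_{k<J}\|u_{k+1}-u_k\|$. Then the outputs of $\mathcal L$ satisfy
\[
\sum_{k=1}^J\langle v_k,y_k-u_k\rangle\le4B\sqrt\Lambda\,S_{J+1}.
\]
\end{lemma}

\begin{IEEEproof}
Put $S=S_{J+1}$ and $u_{J+1}=u_J$. Since $S_k^2\ge\sum_{h\le k}\|v_h\|^2$, we have $\sum_{k\le J}\|v_k\|^2/S_k\le2S$. Choose $j\ge0$ with $2^j\le\sqrt\Lambda<2^{j+1}$.

We first compare $z_{j,k}$ with $u_k$. By the Cauchy--Schwarz inequality, the steps $k<4^j$ contribute at most $2^jBS$. For $k\ge4^j$, let $\beta_k=2^jB/S_k$ and $D_k=\|z_{j,k}-u_k\|^2\le B^2$. Non-expansiveness of the projection in (\ref{eq:experts}) gives
\[
\langle v_k,z_{j,k}-u_k\rangle\le\frac{D_k-D_{k+1}+2B\|u_{k+1}-u_k\|}{2\beta_k}+\frac{\beta_k}2\|v_k\|^2.
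\]
As $\beta_k$ is non-increasing, these steps contribute at most $2^{-j}\Lambda BS+2^jBS$. Therefore
\begin{equation}\label{eq:exp}
\sum_{k=1}^J\langle v_k,z_{j,k}-u_k\rangle\le BS(2^{-j}\Lambda+2^{j+1})\le3BS\sqrt\Lambda,
\end{equation}
where we used $x^{-1}+2x\le3$ on $[\frac12,1]$.

We next compare $y_k$ with $z_{j,k}$. Let $\lambda_k=1/(BS_k)$ and
\[
\Phi_k(\lambda)=-\frac1\lambda\ln\sum_{j'\ge0}2^{-j'-1}\exp\Big(-\lambda\sum_{h\le k}\langle v_h,z_{j',h}\rangle\Big).
\]
Then $\Phi_0=0$, and $\Phi_k$ is non-increasing in $\lambda$ by the power mean inequality. The numbers $\langle v_k,z_{j',k}\rangle$, $j'\ge0$, lie in an interval of length $B\|v_k\|$. Hoeffding's lemma, applied to the weights (\ref{eq:weights}), gives
\[
\langle v_k,y_k\rangle\le\Phi_k(\lambda_k)-\Phi_{k-1}(\lambda_k)+\lambda_kB^2\|v_k\|^2/8.
\]
Since $\lambda_k$ is non-increasing, summation yields
\[
\sum_{k=1}^J\langle v_k,y_k\rangle\le\Phi_J(\lambda_J)+\frac{BS}4\le\sum_{k=1}^J\langle v_k,z_{j,k}\rangle+BS\Big((j+1)\ln2+\frac14\Big).
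\]
The last bracket is at most $2^j\le\sqrt\Lambda$. Adding (\ref{eq:exp}) proves the lemma.
\end{IEEEproof}

We can now prove the upper bounds.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:up}.}
Let $t\in I_k'$ and $u_k=x^*((k-1)\tau+1)$. By Lemma~\ref{le:cons}, $x_i(t)=X_k$ for every $i$. The gap $f^t(X_k)-f^t(x^*(t))$ is non-negative, because $x^*(t)$ is a minimizer. Hence $w_t\ge q_\alpha$, convexity, and the average of (\ref{eq:mean}) over the agents give
\begin{align*}
q_\alpha\big(f^t(X_k)-f^t(x^*(t))\big)&\le w_t\langle\nabla f^t(X_k),X_k-x^*(t)\rangle\\
&\le\langle\bar v(t),X_k-x^*(t)\rangle+B\sqrt mL_0\gamma_t.
\end{align*}
Summing over $t$, we obtain
\begin{equation}\label{eq:split}
\begin{aligned}
q_\alpha\Reg\le{}&\sum_k\langle V_k',X_k-u_k\rangle+\sum_k\sum_{t\in I_k'}\langle\bar v(t)-v(t),X_k-u_k\rangle\\
&+\sum_k\sum_{t\in I_k'}\langle\bar v(t),u_k-x^*(t)\rangle+B\sqrt mL_0\sum_{t=1}^T\gamma_t.
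\end{aligned}
\end{equation}
We work on the event of Lemma~\ref{le:conc} with $u(t)=X_k-u_k$ for $t\in I_k'$. The second sum is then bounded by (\ref{eq:mart}).

For the first sum, apply Lemma~\ref{le:learn} to each residue class of $k$ modulo $3$. Along each class, the points $u_k$ have path length at most $\Xi_T$. Also $V_k'=V_k$ except possibly in the last block, whose input affects no decision up to time $T$. By the Cauchy--Schwarz inequality, (\ref{eq:energy}) and $L_\delta\ge1$,
\begin{align*}
\sum_k\langle V_k',X_k-u_k\rangle&\le4B\sqrt{3\Lambda_T}\Big(3M^2+\sum_k\|V_k'\|^2\Big)^{1/2}\\
&\le20B\Sigma\sqrt{T\Lambda_T}+14BM\sqrt{\Lambda_TL_\delta}\\
&\le20B\Sigma\sqrt{T\Lambda_T}+28B\alpha\tau\sqrt m\,(\Lambda_T+L_\delta).
\end{align*}
In the third sum, $\|u_k-x^*(t)\|$ is bounded both by $B$ and by the path length of $x^*$ inside $I_k'$. That sum is thus at most
\[
G_1\min\{BT,\tau\Xi_T\}\le G_1\sqrt{\tau BT\Xi_T}\le B\Sigma\sqrt{T\Lambda_T}.
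\]
Inserting the three estimates into (\ref{eq:split}) gives (\ref{eq:main}). \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{co}.}
We have $\sqrt mL_0\sum_{t\le T}\gamma_t\le2G_1\sqrt T$ and $\Lambda_T\le2T$. If $L_\delta\le T$, then $\Lambda_T+L_\delta\le\sqrt{3T(\Lambda_T+L_\delta)}$, and part 1) follows from (\ref{eq:main}). If $L_\delta>T$, it follows from $\Reg\le GBT$.

In part 2), $q_\alpha=q$, $\nu=4\alpha\le8\sigma$ and $\tau G_1^2\le\sigma^2/n$. The condition on $T$ gives $\tau\sqrt m(\Lambda_T+L_\delta)\le\sqrt{T(\Lambda_T+L_\delta)/n}$. Every term of (\ref{eq:main}) therefore has at most the order of (\ref{eq:sharp}).

In part 3), Remark~\ref{re:model} gives $q_\alpha=1/2$. Rounding adds at most $\Delta^2\le G_1^2$ to the second moment. Since $|\psi(y)|\le|y|$ and $h_a$ is odd,
\[
\E[d_a^2\mid\Hc_t]\le(h_a(1)+\xi_a)^2+(h_a(-1)+\xi_a)^2+G_1^2\le2\xi_a^2+3G_1^2.
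\]
Now apply (\ref{eq:second}). \hfill$\blacksquare$

\medskip
The proof of Theorem~\ref{th:low} uses the standard testing arguments of Assouad and Le Cam \cite[Ch.~2]{Tsy}. To obtain the factor $1/q$ rather than $1/\sqrt q$, we hide the informative measurements among rounds in which the objective is zero.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:low}.}
\emph{Step 1: the instances.} Consider the density
\[
\varphi(y)=\prod_{a=1}^N\frac1\sigma\cos^2\Big(\frac{\pi y_a}{2\sigma}\Big)1\{|y_a|\le\sigma\}
\]
on $\R^N$, and let $\tilde\varphi$ be the same density with $\sigma/q$ in place of $\sigma$. Fix $\varepsilon>0$ and a sequence $\theta=(\theta(t))$ in $\{-1,1\}^m$ with $\theta(T+1)=\theta(T)$. Let $\chi_t$ be independent fair bits, and give every agent the objective $\chi_t\varepsilon\langle\theta(t),x\rangle$. Given the bits, draw the noises independently. The density of $\xi(t)$ is $\varphi$ if $\chi_t=0$, and $q\varphi+(1-q)\tilde\varphi$ if $\chi_t=1$.

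If $\varepsilon\sqrt m\le G$, each value of $(\theta,\chi)$ defines an instance satisfying Assumptions \ref{as:convex}--\ref{as:noise}, with $x^*(t)=-\rho\theta(t)$. It is therefore enough to prove the probability bound for random $(\theta,\chi)$. The regret is
\begin{equation}\label{eq:lowreg}
\Reg=\varepsilon B\sqrt m\sum_{t=1}^T\chi_t\zeta_t,\qquad
\zeta_t=\frac1m\sum_{l=1}^m\zeta_{t,l},\qquad
\zeta_{t,l}=\frac12+\frac{[\theta(t)]_l[x_i(t)]_l}{2\rho}\in[0,1].
\end{equation}

\emph{Step 2: one round.} For non-negative functions write $H^2(F,F')=\int(\sqrt F-\sqrt{F'})^2$, and let $\varphi_u=\varphi(\cdot-u)$. The function $\sqrt\varphi$ is Lipschitz, say with constant $L_\varphi$. Direct integration gives $\int\langle\nabla\sqrt\varphi,u\rangle^2=\pi^2\|u\|^2/(4\sigma^2)$, since the cross terms vanish by symmetry. Integrating along the segment from $u$ to $u'$, we get
\begin{equation}\label{eq:shift}
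H^2(\varphi_u,\varphi_{u'})\le\frac{\pi^2}{4\sigma^2}\|u-u'\|^2,\qquad
H^2(\tilde\varphi_u,\tilde\varphi_{u'})\le\frac{\pi^2q^2}{4\sigma^2}\|u-u'\|^2.
\end{equation}
Given $\theta$, the seed and the earlier measurements, the measurement vector of round $t$ has density
\[
P_u=\tfrac12(\varphi+q\varphi_u)+\tfrac{1-q}2\tilde\varphi_u,\qquad u=\big(\varepsilon r_{j,l}(t)[\theta(t)]_l\big)_{j,l}.
\]
Let $\mathcal B_\varepsilon=\{y:\max_{\|u\|_\infty\le\varepsilon}\varphi_u(y)>4\varphi(y)\}$. As $\varepsilon\downarrow0$, these bounded sets decrease to a subset of the boundary of $[-\sigma,\sigma]^N$. Their volume $|\mathcal B_\varepsilon|$ thus tends to zero. Let $\|u\|_\infty,\|u'\|_\infty\le\varepsilon$. Outside $\mathcal B_\varepsilon$, either $\varphi=\varphi_u=\varphi_{u'}=0$, or
\[
\big|\sqrt{\varphi+q\varphi_u}-\sqrt{\varphi+q\varphi_{u'}}\big|\le\frac{q|\varphi_u-\varphi_{u'}|}{2\sqrt\varphi}\le2q\big|\sqrt{\varphi_u}-\sqrt{\varphi_{u'}}\big|.
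\]
On $\mathcal B_\varepsilon$, the left side is at most $L_\varphi\|u-u'\|$. We combine these bounds with (\ref{eq:shift}) and the inequality $H^2(F_1+F_2,F_1'+F_2')\le H^2(F_1,F_1')+H^2(F_2,F_2')$. For all $\varepsilon$ up to some $\varepsilon_0>0$, this gives
\begin{equation}\label{eq:hell}
H^2(P_u,P_{u'})\le\Big(\frac{5\pi^2q^2}{8\sigma^2}+\frac{L_\varphi^2|\mathcal B_\varepsilon|}2\Big)\|u-u'\|^2\le\frac{8q^2}{\sigma^2}\|u-u'\|^2.
\end{equation}
Put $\beta=32nq^2\varepsilon^2/\sigma^2$. Decrease $\varepsilon_0=\varepsilon_0(n,m,G,\sigma,q)$ so that $\varepsilon\le\varepsilon_0$ also implies $\varepsilon\sqrt m\le G$ and $m\beta\le1$. Take $T_0\ge33$ large enough that both values of $\varepsilon$ used below are at most $\varepsilon_0$.

\emph{Step 3: all rounds.} If $\theta(t)$ and $\theta'(t)$ differ in $k$ entries, then $\|u-u'\|^2\le4nk\varepsilon^2$. By (\ref{eq:hell}), for every history,
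\[
\int\sqrt{P_uP_{u'}}=1-\tfrac12H^2(P_u,P_{u'})\ge1-\frac{k\beta}2\ge e^{-k\beta}.
\]
Let $\Pb_\theta$ be the joint law of the seed and all measurements. Suppose that $\theta$ and $\theta'$ differ in $D$ entries $(t,l)$ with $t\le T$. Integrating out the rounds from last to first gives $\int\sqrt{d\Pb_\theta\,d\Pb_{\theta'}}\ge e^{-D\beta}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:overlap}
\int\min\{d\Pb_\theta,d\Pb_{\theta'}\}\ge\tfrac12e^{-2D\beta}.
\end{equation}

\emph{Step 4: the path length term.} Divide the horizon into $\Lambda$ intervals of length at most $2T/\Lambda$. On each interval let $\theta(t)$ be a constant uniform sign vector, independent of the others. Then $\Lambda_T\le\Lambda$. Take $\varepsilon=\frac\sigma{16q}\sqrt{\Lambda/(nT)}$, so that $\beta=\Lambda/(8T)$.

Flipping coordinate $l$ of $\theta$ on the interval containing $t$ replaces $\zeta_{t,l}$ by $1-\zeta_{t,l}$. For such a pair, the right side of (\ref{eq:overlap}) is at least $\frac12e^{-1/2}>\frac14$. Averaging over the pairs gives $\E\zeta_{t,l}\ge1/8$. Since $\chi_t$ is independent of $\zeta_t$, the variable $\sum_t\chi_t\zeta_t\in[0,T]$ has mean at least $T/16$. It is therefore at least $T/32$ with probability at least $1/31>\delta$. On that event, (\ref{eq:lowreg}) gives
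\begin{equation}\label{eq:low1}
\Reg\ge\frac{B\sigma}{512q}\sqrt{\frac{Tm\Lambda}n}.
\end{equation}

\emph{Step 5: the confidence term.} Compare $\theta\equiv\mathbf 1$ with $\theta\equiv-\mathbf 1$, and take $\varepsilon=\frac\sigma{8q}\sqrt{\ln(1/(8\delta))/(nmT)}$. Here $D=mT$, and the right side of (\ref{eq:overlap}) equals $4\delta$. The two values of $\sum_t\zeta_t$ add up to $T$. So for one of the two sequences, $\sum_t\zeta_t\ge T/2$ with probability at least $2\delta$. By the Azuma--Hoeffding inequality,
\[
\Pb\Big[\sum_t(\tfrac12-\chi_t)\zeta_t>T/8\Big]\le e^{-T/32}<\delta.
\]
Thus $\sum_t\chi_t\zeta_t\ge T/8$ with probability greater than $\delta$. As $\ln\frac1{8\delta}\ge\frac12\ln\frac1\delta$, on that event
\begin{equation}\label{eq:low2}
\Reg\ge\frac{B\sigma}{91q}\sqrt{\frac Tn\ln\frac1\delta}.
\end{equation}
The larger of (\ref{eq:low1}) and (\ref{eq:low2}) is at least the claimed bound. \hfill$\blacksquare$

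\medskip
\noindent\textbf{Proof of Theorem \ref{th:break}.}
We use objectives $f_j^t(x)=\langle c_j(t),x\rangle$ and stack their coefficients into $c(t)\in\R^N$. Fix $\theta\in\{-1,1\}$ and put $g_0=G/(N\sqrt m)$. In each round, draw independently a uniform sign $\vartheta_t$, two uniform indices $j_t,k_t\in\{1,\dots,N\}$, and a bit $\chi_t$ with mean $\kappa$. Call the round \emph{active} if $\vartheta_t=\theta$, $j_t=k_t$ and $\chi_t=1$. This has probability $\kappa/(2N)$. Set
\[
c(t)=\begin{cases}\vartheta_tg_0\mathbf 1,&\text{if the round is active},\\
\vartheta_tg_0(\mathbf 1-Ne_{j_t}),&\text{otherwise},\end{cases}
\qquad\xi(t)=Y_te_{k_t},
\]
where the $Y_t$ are independent and uniform on $[-GT,GT]$. Every local gradient has norm at most $G$. In an active round $f^t(z\mathbf 1)=\theta mg_0z$, and in every other round $f^t$ vanishes on $\Omega$. So $-\theta\rho\mathbf 1$ is a minimizer in all rounds.

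Label each round either ``active'' or, if it is not active, by $(\vartheta_t,j_t)$. Given the labels, the objectives are deterministic and the noises are independent across rounds. In an active round $k_t$ is uniform. Given any other label, each value of $k_t$ has probability at most
\[
\frac{1/N}{1-\kappa/N}=\frac1{N-\kappa}\le\eta.
\]
Each label sequence thus defines an instance of the required kind, and it suffices to bound the regret averaged over the labels.

Couple the runs for $\theta=1$ and $\theta=-1$ through the same seed and the same $(\vartheta_t,j_t,k_t,\chi_t)$. The two vectors $c(t)$ can differ only in entry $k_t$, and by at most $Ng_0\le G$. While the runs agree, the variables $Y_t$ can therefore be coupled so that the next measurements agree with probability at least $1-1/(2T)$. The entire runs then agree with probability at least $1/2$. Writing $x_i(t)=z_t\mathbf 1$, we obtain
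\[
\E_{\theta=1}[\rho+z_t]+\E_{\theta=-1}[\rho-z_t]\ge\rho.
\]
Whether round $t$ is active is independent of $z_t$. Hence the two expected regrets add up to at least $T\frac\kappa{2N}mg_0\rho=\kappa GBT/(4N^2)$, and one of them is at least half of this. \hfill$\blacksquare$

\section{An example}

An exact calculation shows what the sign $s(t)$ does. Let $n=2$, $m=1$, $\Omega=[-1,1]$, $f_1^t(x)=2x$ and $f_2^t(x)=-x$. The sum of the derivatives is $1$, and the minimizer is $-1$. Agent 2 has no noise. Independently in each round, the noise of agent 1 equals $0$ with probability $1/4$ and equals a given number $R_t\ge22$ otherwise. Assumption~\ref{as:noise} holds with $\sigma=0$ and $q=1/4$.

Take $\alpha=2$. In the notation of Lemma~\ref{le:mean}, $\omega_2=1$. Also $\omega_1=1$ when the noise is zero, and $\omega_1\le1/100$ when it is not. Hence $0.25\le w_t\le0.26$, and
\[
\E[d_1(t)+d_2(t)]=2w_t-1<0,\qquad\E[s(t)(d_1(t)+d_2(t))]=w_t>0.
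\]
Without the sign, the mean descent direction points to the maximizer. With the sign, it points to the minimizer.

The estimator of \cite{QL} has the same defect as the uncorrected one. Take the odd kernel $\frac{15r}4(5-7r^2)$ used there, and any clipping level that leaves the noise-free estimates unchanged. As $R_t\to\infty$, a corrupted estimate tends to the clipping level times the sign of the kernel, which has mean zero. The sum of the two mean estimates then tends to $\frac14\cdot2-1<0$. Raising the clipping level over time does not help, since $R_t$ may grow faster. In contrast, Corollary~\ref{co} gives $\Reg=\mathcal O(\sqrt{T\ln(3/\delta)})$ for Algorithm 1, uniformly over all sequences $R_t$.

\section{Conclusions}

We have determined the optimal order of the high probability dynamic regret in online distributed zeroth-order optimization with adverse noises. The order $\sqrt{T(1+\Xi_T+\ln(1/\delta))}$ is unavoidable for bounded noises, and a parity correction attains it without any moment condition. When each measurement may be arbitrarily corrupted with probability $\eta$, the transition to linear regret occurs at $\eta=1/(nm)$. The upper bound uses the fact that the comparators are the minimizers of each round, and we make no claim for other comparators. The optimal dependence on the graph when the noises are small remains open.

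\end{document}
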